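# Stationary Densities for Sampling-Based Reinforcement Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step-size, TD learning and Q-learning converge in law to a stationary distribution. When rewards and transitions are discrete, this distribution may be fractal. For Monte Carlo evaluation, deciding whether it has a density is Erdős's problem on Bernoulli convolutions. We settle the question at small step-sizes for algorithms whose updates are sufficiently non-commutative. Under explicit non-degeneracy conditions these include synchronous, asynchronous and online TD(0), Q-learning, linear TD(0) and least-squares SGD. For **every** sufficiently small step-size, the stationary distribution has a square-integrable density, and the algorithm converges to it in total variation from any absolutely continuous initialization. We also expand this density to all orders in the step-size. We need no smoothness of the noise and no arithmetic assumption. As a by-product, we obtain an open set of absolutely continuous self-affine measures in every dimension $d\ge2$.

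## 1 Introduction

A sample-based algorithm with a constant step-size does not settle at a point, but its law can settle. Amortila, Precup, Panangaden and Bellemare (2020) proved this for TD learning and Q-learning by coupling two runs, which gives a contraction in the Wasserstein metric. They showed by example that convergence can fail in total variation. They also asked for a full description of the stationary distribution, for instance through its characteristic function.

The Wasserstein metric, however, cannot tell a distribution with a density from one carried by a set of volume zero. This distinction is hard even in the simplest case. Monte Carlo evaluation of a fair coin with step-size $\alpha$ converges in law to
$$\alpha\sum_{n\ge0}(1-\alpha)^nR_n,\qquad R_n\in\{0,1\}. \tag{1}$$
This is a Bernoulli convolution. It has a density for almost every $\alpha<1/2$ (Solomyak, 1995), yet it is singular for certain algebraic $\alpha<1/2$ (Erdős, 1939). We know of no proof that it has a density for all small $\alpha$.

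In this paper we prove the corresponding statement for TD learning and Q-learning. These algorithms multiply the current error by random matrices that do not commute. We show that sufficient non-commutativity excludes all small exceptional step-sizes. It also upgrades convergence to total variation, and makes the formal expansion of the characteristic function a valid expansion of the density.

The proof compares two small quantities. First, we build a density that is stationary up to an error $\alpha^K$, with $K$ as large as we like. Second, we prove a spectral gap of size $\alpha^k$, with $k$ fixed. If the gap failed, some rapidly oscillating function would be almost invariant under the updates. Its directions of oscillation would define an invariant measure on the sphere, which our assumption forbids. Taking $K$ much larger than $k$ then corrects the approximate density to an exact one.

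## 2 Background

Our MDPs are finite, with bounded rewards and discount $0<\gamma<1$. We write $|x|$ for the Euclidean norm and $\hat u(\xi)=\int e^{i\xi\cdot x}u(x)\,dx$. Functions on the sphere $\mathbb S^{d-1}$ are extended to $\mathbb R^d\setminus\{0\}$ by $G(\xi)=G(\xi/|\xi|)$. We use two results from analysis.

**Fact 2.1** (H-measures; Tartar, 1990; Gérard, 1991). Let $h_n\to0$ weakly in $L^2_{\rm loc}(\mathbb R^d)$. Along a subsequence, there is a nonnegative Radon measure $m$ on $\mathbb R^d\times\mathbb S^{d-1}$ such that
$$F_n(\chi_1,\chi_2;G):=(2\pi)^{-d}\int G\;\widehat{\chi_1h_n}\;\overline{\widehat{\chi_2h_n}}\;d\xi\ \longrightarrow\ \int\chi_1(x)\chi_2(x)G(\xi)\,dm$$
for all real $\chi_1,\chi_2\in C_c(\mathbb R^d)$ and $G\in C(\mathbb S^{d-1})$.

**Fact 2.2** (Berger's power inequality; Pearcy, 1966). If a bounded operator $L$ on a complex Hilbert space satisfies $|\langle Lu,u\rangle|\le r\|u\|^2$ for all $u$, then $\|L^n\|\le2r^n$.

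## 3 Markov Chains on the Space of Densities

A *sample* is a finite random sequence of maps $H_1,\dots,H_T:\mathbb R^d\to\mathbb R^d$. Each iteration draws an independent sample and performs
$$\theta\leftarrow\theta+\alpha H_t(\theta),\qquad t=1,\dots,T.$$
Let $\theta_n$ be the estimate after $n$ iterations. Usually $T=1$ and $H_1(\theta)$ is a vector of TD errors. A random $T$ lets us treat online learning, with one excursion of the trajectory as a sample.

We fix a point $\theta^*$ and a constant $\Lambda$ and impose the following *standing bounds*. Each $H_t$ is $\Lambda$-Lipschitz, $|H_t(\theta^*)|\le\Lambda$, and $\mathbb Ee^{T/\Lambda}\le\Lambda$. Each $H_t$ is also affine near $\theta^*$:
$$H_t(\theta^*+y)=\delta_t-A_ty\qquad\text{for }|y|\le1/\Lambda.$$
We call $\omega=(A_t,\delta_t)_{t\le T}$ the *local data*, and write $\eta$ for its law. Put
$$A=\sum_tA_t,\quad\delta=\sum_t\delta_t,\quad\bar A=\mathbb EA,\quad\Gamma=\mathbb E\delta\delta^{\mathsf T},\quad\bar H=\mathbb E\sum_tH_t.$$

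### 3.1 Assumptions

**(A1) Stability.** $\bar H(\theta^*)=0$, and $\nabla\Phi(y)\cdot\bar H(\theta^*+y)\le-\Phi(y)/\Lambda$ for all $y$. Here $\Phi$ is some function that is homogeneous of degree two, and positive and smooth away from $0$.

This implies that $\mathbb E\delta=0$ and that $e^{-t\bar A}$ decays exponentially. For affine updates the converse holds, with a quadratic $\Phi$ and a large enough $\Lambda$.

**(A2) Noise.** The matrix $\Sigma=\int_0^\infty e^{-t\bar A}\,\Gamma\,e^{-t\bar A^{\mathsf T}}dt$ is nonsingular.

Equivalently, the vectors $\bar A^j\delta(\omega)$, for $j\ge0$ and $\omega\in\operatorname{supp}\eta$, span $\mathbb R^d$.

For the last assumption, identify a pair $(B,c)$ with the matrix $\left(\begin{smallmatrix}B&c\\0&0\end{smallmatrix}\right)$, so that
$$[(B,c),(B',c')]=([B,B'],\,Bc'-B'c).$$
Let $\mathfrak g$ be the Lie algebra generated by the pairs $Z_\omega=(-A,\delta)$ for $\omega\in\operatorname{supp}\eta$. Let $\mathfrak g_0=\{B:(B,0)\in\mathfrak g\}$.

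**(A3) Non-commutativity.** No probability measure on $\mathbb S^{d-1}$ is invariant under all the flows $\xi\mapsto e^{tB^{\mathsf T}}\xi/|e^{tB^{\mathsf T}}\xi|$ with $B\in\mathfrak g_0$.

Given (A1) and (A2), this holds whenever $d\ge2$ and the matrices $A(\omega)$ generate all $d\times d$ matrices as a Lie algebra (Appendix A). It fails for (1).

We call another algorithm *nearby* if it satisfies the standing bounds and (A1) with the same $\Lambda$ and $\Phi$, and the law of its local data lies in a sufficiently small weak neighbourhood of $\eta$. Its $\theta^*$ may differ. Constants $c,C>0$ below do not depend on $\alpha$ and are uniform over nearby algorithms.

### 3.2 The transfer operator

Put $\varepsilon=\sqrt\alpha$ and $x=(\theta-\theta^*)/\varepsilon$. In these coordinates one iteration is a random map $f$, which for small $\alpha$ is a bi-Lipschitz bijection. It acts on densities by
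$$Lu(y)=\mathbb E\big[u(f^{-1}(y))\,|\det Df^{-1}(y)|\big].$$

Let $\tilde f$ and $\tilde L$ be obtained by using the local affine formulas on all of $\mathbb R^d$. Then $\tilde f(x)=x+\varepsilon\delta-\varepsilon^2Ax+O(\varepsilon^3)$. Taylor expansion in $\varepsilon$, whose remainder is bounded in Appendix B, gives
$$\tilde Lu\sim u+\sum_{j\ge2}\varepsilon^jD_ju,\qquad D_2u=\operatorname{div}(u\,\bar Ax)+\tfrac12\operatorname{tr}(\Gamma\nabla^2u).$$
The $D_j$ are differential operators with polynomial coefficients, and $\int D_ju=0$ because $\tilde L$ preserves integrals.

Let $u_0$ be the density of $N(0,\Sigma)$. Since $\bar A\Sigma+\Sigma\bar A^{\mathsf T}=\Gamma$, the operator $D_2$ acts on Fourier transforms by
$$P\hat u_0\mapsto-(\bar A^{\mathsf T}\xi\cdot\nabla P)\,\hat u_0$$
for every polynomial $P$. We define $u_1,u_2,\dots$ recursively. The transform of $\sum_{i<j}D_{j+2-i}u_i$ equals $R_j\hat u_0$ for a polynomial $R_j$ with $R_j(0)=0$, and we set
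$$\hat u_j(\xi)=e^{-\xi^{\mathsf T}\Sigma\xi/2}\int_0^\infty R_j\big(e^{-t\bar A^{\mathsf T}}\xi\big)\,dt. \tag{2}$$
Each $u_j$ with $j\ge1$ is a real polynomial times $u_0$ and has integral zero. By construction,
$$\sum_{i\le j}D_{j+2-i}u_i=0\qquad(j\ge0). \tag{3}$$

## 4 Convergence via Non-Commutativity to a Stationary Density

**Theorem 4.1.** *Assume (A1)–(A3). There are $\alpha_0>0$ and an integer $k$ such that, for every $0<\alpha\le\alpha_0$:*

1. *The algorithm has a stationary distribution $\psi_\alpha$ with a square-integrable density.*
2. *If $\theta_0$ has a density, the law of $\theta_n$ converges to $\psi_\alpha$ in total variation. If that density is bounded and compactly supported, the distance is $O((1-\alpha^k/4)^n)$ as $n\to\infty$.*

*The same $\alpha_0$ and $k$ serve for all nearby algorithms.*

We first record two lemmas that do not use (A3). They are proved in Appendix B.

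**Lemma 4.1 (Drift).** *Under (A1), for small $\alpha$ we have $\mathbb E\Phi(f(x))\le(1-c\alpha)\Phi(x)+C\alpha$.*

**Lemma 4.2 (An almost stationary density).** *Assume (A1) and (A2). There is $q>d$ such that, for each integer $K\ge1$ and all small $\alpha$, some continuous positive probability density $w$ satisfies*
$$\Big|w-\sum_{j\le2K}\varepsilon^ju_j\Big|\le C_K\,\alpha^K(1+|x|)^{-q}, \tag{4}$$
$$Lw\le(1+\alpha^K)w\ \text{ on }\mathbb R^d,\qquad Lw\le(1-\alpha/4)w\ \text{ on }\{|x|>1/\alpha\}. \tag{5}$$

In particular $w$ is uniformly bounded, and $w\to u_0$ uniformly and in $L^1$ as $\alpha\to0$.

The main step is the next inequality. It holds for all square-integrable functions, however fast they oscillate, and its exponent does not depend on $K$.

**Lemma 4.3 (Polynomial spectral gap).** *Assume (A1)–(A3). There is an integer $k$ such that the following holds for each $K\ge k$ and all small $\alpha$, uniformly over nearby algorithms. Let $X\sim w$ be independent of $f$. For every complex $h\in L^2(w)$ with $\mathbb Eh(X)=0$ and every $z\in\mathbb C$ with $|z|=1$,*
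$$\mathbb E|h(f(X))-zh(X)|^2\ge\alpha^k\,\mathbb E|h(X)|^2 .$$

*Proof.* Choose finitely many $\omega_i\in\operatorname{supp}\eta$ such that the $Z_{\omega_i}$ have the same linear span as all the $Z_\omega$. This span contains the mean $(-\bar A,0)$. Bracketing $Z_\omega$ with the mean $j$ times gives the translation part $(-\bar A)^j\delta$. By (A2) and the invertibility of $\bar A$, these vectors span $\mathbb R^d$ even if we require $j\ge1$.

We can therefore fix finitely many iterated brackets $(B_j,c_j)$ of the $Z_{\omega_i}$, of lengths $\ell_j\ge1$, such that:

- the pairs $(B_j,c_j)$ span $\mathfrak g$;
- the vectors $c_j$ with $\ell_j\ge2$ span $\mathbb R^d$.

Put $\ell=\max_j\ell_j$ and $k=2\ell+6\ge10$.

Suppose that the lemma fails for some $K\ge k$. Then there are $\alpha_n\to0$, algorithms with $\eta_n\to\eta$, and $z_n,h_n$ such that
$$\mathbb Eh(X)=0,\qquad\mathbb E|h(X)|^2=1,\qquad\mathbb E|h(f(X))-zh(X)|^2<\alpha^k. \tag{6}$$
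We often omit the index $n$, and we pass to subsequences freely. On each ball $w$ is eventually bounded below, so $(h_n)$ is bounded in $L^2_{\rm loc}$.

*Step 1: the mass of $h$ does not escape.* By (5), (6) and Cauchy–Schwarz,
$$\mathbb E\big||h(f(X))|^2-|h(X)|^2\big|\le3\alpha^{k/2}.$$
The variable $f(X)$ has density $Lw$, and $(Lw-w)_+\le\alpha^Kw$. Hence
$$\int|h|^2\,|Lw-w|\le3\alpha^{k/2}+2\alpha^K=O(\alpha^5).$$
Let $\mu$ be the probability measure $|h|^2w\,dx$. The second part of (5) gives $\mu\{|x|>1/\alpha\}=O(\alpha^4)$.

Let $R=\max_{|x|\le1/\alpha}\Phi=O(\alpha^{-2})$ and $\Phi_R=\min(\Phi,R)$. The last two displays give
$$\Big|\int\big(\mathbb E\Phi_R(f(x))-\Phi_R(x)\big)\,d\mu\Big|=O(R\alpha^5)=O(\alpha^3).$$
By Lemma 4.1, the integrand is at most $-c\alpha\Phi+C\alpha$ on $\{|x|\le1/\alpha\}$. Elsewhere it is at most $R$. It follows that $\int_{|x|\le1/\alpha}\Phi\,d\mu\le C$. Some fixed ball $\mathcal B_0$ thus has $\mu$-mass at least $1/2$. As $w$ is bounded,
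$$\int_{\mathcal B_0}|h_n|^2\,dx\ge c>0. \tag{7}$$

*Step 2: $h$ is almost invariant under commutators.* Every neighbourhood of $\omega_i$ has $\eta_n$-mass bounded below for large $n$. So we can choose neighbourhoods that shrink to $\omega_i$ and have $\eta_n$-mass at least $\alpha_n$. By (6), there are samples with local data $\omega_i^n\to\omega_i$ whose maps $f_i$ satisfy
$$\int|h\circ f_i-zh|^2w\le\alpha^{k-1}.$$
On any fixed ball, the maps $f_i^{\pm1}$ are eventually affine and tend to the identity. Let $g$ be a fixed word in the affine maps $\tilde f_i^{\pm1}$, and let $e(g)$ be the sum of its exponents. Changes of variables and the triangle inequality give, on every ball $\mathcal B$,
$$\|h\circ g-z^{e(g)}h\|_{L^2(\mathcal B)}=O(\alpha^{(k-1)/2})=o(\alpha^\ell). \tag{8}$$

Before rescaling, $\tilde f_i$ acts on $(\theta-\theta^*,1)$ by the matrix $I+\alpha Z_{\omega_i^n}+O(\alpha^2)$. The group commutator of $I+\alpha^aZ+O(\alpha^{a+1})$ and $I+\alpha^bZ'+O(\alpha^{b+1})$ is $I+\alpha^{a+b}[Z,Z']+O(\alpha^{a+b+1})$.

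Let $g_j$ be the iterated commutator that corresponds to the $j$th bracket. After rescaling,
$$g_j(x)=M_jx+\alpha^{\ell_j-1/2}c_j^n+O(\alpha^{\ell_j+1/2}),\qquad M_j=I+\alpha^{\ell_j}(B_j+o(1)), \tag{9}$$
where $c_j^n\to c_j$. If $\ell_j\ge2$, then $e(g_j)=0$.

*Step 3: $h_n$ tends weakly to zero.* Let $h_\infty$ be a weak limit in $L^2_{\rm loc}$. Take $\chi\in C_c^\infty$ and an index $j$ with $\ell_j\ge2$. By (8),
$$\int\chi h=\det M_j\int(\chi\circ g_j)(h\circ g_j)=\det M_j\int(\chi\circ g_j)\,h+o(\alpha^\ell).$$
Subtract $\int\chi h$, divide by $\alpha^{\ell_j-1/2}$ and use (9). This gives $\int(c_j\cdot\nabla\chi)h_\infty=0$. These $c_j$ span $\mathbb R^d$, so $h_\infty$ is constant.

We have $\int hw=0$, and $|\int_{|x|>r}hw|\le(\int_{|x|>r}w)^{1/2}$ is uniformly small for large $r$. Thus $\int h_\infty u_0=0$, and $h_\infty=0$. Fact 2.1 now provides an H-measure $m$. By (7) and Plancherel's theorem, $m\ne0$.

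*Step 4: the directions of oscillation are invariant.* Fix real smooth $\chi$ and $G$, with $\chi$ compactly supported. Put
$$\chi_j=(\det M_j)^{1/2}\,\chi\circ g_j,\qquad G_j(\xi)=G(M_j^{-\mathsf T}\xi).$$
Since $g_j$ is affine, a change of variables gives the exact identity
$$\int G_j\,\big|\widehat{\chi_j\,(h\circ g_j)}\big|^2=\int G\,|\widehat{\chi h}|^2 .$$
Unimodular factors do not affect either side. So (8) implies
$$F_n(\chi_j,\chi_j;G_j)=F_n(\chi,\chi;G)+o(\alpha^\ell). \tag{10}$$

Write $\tau=\alpha^{\ell_j}$. By (9), the following expansions hold in the supremum norm, the first with supports in a fixed ball:
$$\chi_j=\chi+\frac{\tau}{\sqrt\alpha}\,c_j^n\cdot\nabla\chi+\tau\Big(B_jx\cdot\nabla\chi+\tfrac12(\operatorname{tr}B_j)\chi+\tfrac12\mathbf 1_{\ell_j=1}(c_j\cdot\nabla)^2\chi\Big)+o(\tau),$$
$$G_j=G-\tau\,B_j^{\mathsf T}\xi\cdot\nabla G+o(\tau).$$
For such supports, $F_n$ is trilinear and uniformly bounded in the supremum norms. Define
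$$t_j^n=2\alpha^{-1/2}\operatorname{Re}F_n(c_j^n\cdot\nabla\chi,\chi;G).$$
Substituting the expansions in (10), dividing by $\tau$ and applying Fact 2.1, we obtain
$$t_j^n\longrightarrow\int\Big(\chi^2\,B_j^{\mathsf T}\xi\cdot\nabla G-G\operatorname{div}(\chi^2B_jx)-\tfrac12\mathbf 1_{\ell_j=1}\,G\,(c_j\cdot\nabla)^2(\chi^2)\Big)\,dm. \tag{11}$$

In particular $\sqrt\alpha\,t_j^n\to0$, which says that $\int G\;c_j\cdot\nabla(\chi^2)\,dm=0$. Squares span $C_c^\infty$ by polarization, and the $c_j$ span $\mathbb R^d$. Therefore $m$ is invariant under translations in $x$. That is, $m=dx\otimes\nu$ for a finite nonzero measure $\nu$ on the sphere. The last two terms in (11) are derivatives in $x$ and integrate to zero. So
$$t_j^n\longrightarrow\|\chi\|_2^2\int B_j^{\mathsf T}\xi\cdot\nabla G\,d\nu .$$

Now take $B\in\mathfrak g_0$ and write $(B,0)=\sum_ja_j(B_j,c_j)$. By adjusting the coefficients of $d$ linearly independent $c_j$, we find $a_j^n\to a_j$ with $\sum_ja_j^nc_j^n=0$ exactly. Then $\sum_ja_j^nt_j^n=0$ by linearity. In the limit,
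$$\int B^{\mathsf T}\xi\cdot\nabla G\,d\nu=0\qquad\text{for every smooth }G.$$
Applying this to $G\circ e^{tB^{\mathsf T}}$ shows that $\int G\circ e^{tB^{\mathsf T}}d\nu$ does not depend on $t$. Thus $\nu$, once normalized, contradicts (A3). ∎

*Proof (of Theorem 4.1).* Fix $K\ge2k+2$. We work in the complex Hilbert space with norm $\|u\|^2=\int|u|^2/w$. Note that $\|u\|_1\le\|u\|$ and $\|u\|_2\le C\|u\|$. For $u=hw$ and $u'=h'w$,
$$\langle Lu,u'\rangle=\mathbb E\big[h(X)\overline{h'(f(X))}\big].$$
So $L$ is bounded, by (5). It preserves the closed subspace $\mathcal H_0=\{u:\int u=0\}$.

For a unit vector $u\in\mathcal H_0$, Lemma 4.3 and (5) give
$$\alpha^k\le2+\alpha^K-2\operatorname{Re}\big(z\langle Lu,u\rangle\big)\qquad\text{whenever }|z|=1.$$
Hence $|\langle Lu,u\rangle|\le1-\alpha^k/4$ for small $\alpha$. Fact 2.2 yields
$$\|L^nu\|\le2(1-\alpha^k/4)^n\|u\|\qquad(u\in\mathcal H_0). \tag{12}$$

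The function $Lw-w$ has integral zero and lies between $-w$ and $\alpha^Kw$. So $\|Lw-w\|^2\le\int|Lw-w|\le2\alpha^K$. Summing (12) over $n$ shows that $L^nw$ converges to a limit $\rho_\alpha$ with
$$\|\rho_\alpha-w\|\le12\,\alpha^{K/2-k}. \tag{13}$$
This limit is a probability density, lies in $L^2$, and satisfies $L\rho_\alpha=\rho_\alpha$. Undoing the rescaling gives $\psi_\alpha$.

If $u$ is a bounded, compactly supported density, then $u-\rho_\alpha\in\mathcal H_0$, and (12) gives the stated rate. Such densities approximate every density in $L^1$, and $L$ does not increase $L^1$ norms. This proves the second claim. ∎

## 5 The Stationary Densities

### 5.1 An expansion to all orders

The density $\rho_\alpha$ attracts every initial density, so it does not depend on the $K$ used to construct it. We may therefore take $K$ as large as we wish.

**Theorem 5.1.** *Assume (A1)–(A3). Let $\rho_\alpha$ be the density of $(\theta-\theta^*)/\sqrt\alpha$ under $\psi_\alpha$, and let $u_j$ be given by (2). For every $J\ge0$, as $\alpha\to0$,*
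$$\Big\|\rho_\alpha-\sum_{j=0}^J\alpha^{j/2}u_j\Big\|_{L^p}=O\big(\alpha^{(J+1)/2}\big),\qquad p=1,2.$$
*In particular, $d_{\rm TV}\big(\psi_\alpha,N(\theta^*,\alpha\Sigma)\big)=O(\sqrt\alpha)$.*

*Proof.* Combine (4) and (13) with $K=2k+J+2$. ∎

Thus the expansion predicts the stationary probability of every Borel set, uniformly and to any order. Likewise, (2) gives the characteristic function to any order, uniformly over all frequencies.

### 5.2 Evaluation and control algorithms

Table 1 lists algorithms covered by these results. Synchronous algorithms sample every coordinate independently, with the reward and the successor independent given the state and action. Asynchronous algorithms update one coordinate, drawn i.i.d. with positive probabilities. For Q-learning we assume that the optimal policy is unique.

We call a problem *noisy* if the TD error at the true values has positive variance at every coordinate. This allows deterministic rewards.

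| | Algorithm | Conditions |
|---|---|---|
| (a) | Synchronous TD(0) and Q-learning | No reward distribution is a point mass. Each state (or state–action pair) has two possible successors other than the current state. |
| (b) | Asynchronous TD(0) and Q-learning | The problem is noisy. The chain of the evaluated (or optimal) policy is irreducible, with at least two states. |
| (c) | Online TD(0), observed at visits to a fixed state | As in (b), and each state has a self-loop of positive probability. |
| (d) | Linear TD(0) with i.i.d. transitions; least-squares SGD | Bounded data, $d\ge2$, (A1) and (A2). The matrices $A(\omega)$ have no common nontrivial invariant subspace. |

*Table 1: Algorithms with a stationary density at every small step-size. Rows (a)–(c) are tabular.*

**Corollary 5.1.** *Theorems 4.1 and 5.1 apply to each algorithm in Table 1. For small $\alpha$, its only stationary distribution is $\psi_\alpha$.*

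The proof is in Appendix A. In row (c), the stationary law at ordinary times is a mixture of invertible affine images of $\psi_\alpha$, so it has a density too.

Row (d) includes least squares on any finite dataset whose features span $\mathbb R^d$, cannot be split into two mutually orthogonal groups, and leave no residual equal to zero at the optimum.

Two restrictions in Theorem 4.1 are necessary.

- **The initialization must have a density.** If the sample takes finitely many values, a singular law stays singular under the updates. Convergence in total variation then holds if and only if the initial law is absolutely continuous.
- **The step-size must be small.** Consider asynchronous TD(0) with $N$ possible samples and no self-loops. Each update maps a fixed large cube into itself and multiplies volume by $1-\alpha$. The support of the stationary law has volume at most $C(N(1-\alpha))^n$ for every $n$. It is therefore singular when $1-1/N<\alpha\le1$.

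### 5.3 Self-affine measures

The stationary law of finitely many affine contractions, chosen with fixed probabilities, is called a self-affine measure. The law in (1) is the basic example.

**Corollary 5.2.** *For every $d\ge2$, there is a nonempty open set of pairs of affine contractions of $\mathbb R^d$ and probability weights on which every self-affine measure has an $L^2$ density.*

*Proof.* Let $\mathbf 1$ be the all-ones vector, $A_+=\operatorname{diag}(2,4,\dots,2^d)$ and $A_-=I+\mathbf 1\mathbf 1^{\mathsf T}$. Choose the maps $\theta\mapsto(I-\alpha A_\pm)\theta\pm\alpha\mathbf 1$ with equal probabilities. Both matrices are positive definite. So the maps are contractions for small $\alpha$, and (A1) holds with $\theta^*=0$ and $\Phi(y)=|y|^2$.

The vectors $\bar A^j\mathbf 1$ have the same span as the vectors $A_+^j\mathbf 1$. This span is $\mathbb R^d$ by the Vandermonde determinant, which gives (A2).

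The numbers $2^i-2^j$ with $i\ne j$ are distinct and nonzero. Polynomials in $\operatorname{ad}A_+$ therefore isolate each off-diagonal entry of $A_-$. These entries generate all traceless matrices, and with $A_+$ they generate all matrices. Lemma A.1 gives (A3).

Take $\Lambda$ large and fix a small $\alpha\le\alpha_0$. Every sufficiently small perturbation of the maps and weights is then a nearby algorithm, and Theorem 4.1 applies. ∎

## 6 Related Work

The Wasserstein analysis of constant step-sizes is due to Dieuleveut, Durmus and Bach (2020) for SGD and to Amortila et al. (2020) for reinforcement learning. Later work treats Markovian data and bias (Huo, Chen and Xie, 2022; Zhang and Xie, 2024). Other work treats small step-size limits and Gaussian approximation (Zhang et al., 2024; Wang et al., 2026; Zhang and Xie, 2026). Weak and Wasserstein approximations of this kind do not imply that a density exists. Results in total variation, such as those of Borkar and Meyn (2000) and Yu et al. (2021), assume a minorization or a continuous component in the noise. Camuto et al. (2021) study the stationary law of SGD as a fractal measure.

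In fractal geometry, absolute continuity is mainly known in two forms. One holds outside an exceptional set of parameters (Solomyak, 1995; Jordan, Pollicott and Simon, 2007; Shmerkin, 2014). The other requires arithmetic separation, or a spectral gap in a compact group (Bourgain, 2012; Lindenstrauss and Varjú, 2016; Varjú, 2019; Kittle and Kogler, 2024). We are not aware of an earlier theorem covering an open set of finitely generated self-affine measures.

Several of our ideas have precedents. Bourgain (2012) and Boutonnet, Ioana and Salehi Golsefidy (2017) deduce smoothness from spectral gaps for maps near the identity. Deducing a gap from the absence of invariant measures on frequency directions goes back to Kazhdan (1967) and Margulis (1973). DeWitt and Dolgopyat (2025) use a microlocal form of this idea for volume-preserving random diffeomorphisms. Tsujii (2005) and Brown, Lee, Obata and Ruan (2024) obtain densities from transversality in systems with an expanding direction. The formal series in Section 3.2 is standard in backward error analysis (Debussche and Faou, 2012). Our contribution is a gap polynomial in $\alpha$ for contracting systems, together with its use to turn that series into a true density.

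## 7 Conclusion and Future Work

Under explicit non-degeneracy conditions, TD learning and Q-learning have stationary densities at every small step-size, even when all their randomness is discrete. These densities attract every initial density in total variation, and they can be computed to any order in the step-size.

Our compactness argument gives no explicit $\alpha_0$, and the exponent $k$ is unlikely to be sharp. We prove square-integrability of the density, but not continuity. It would also be useful to remove (A2) and to allow ties between optimal actions. Finally, the method needs (A3), so it does not decide the Bernoulli convolution problem (1).

## Appendix A: Algorithms with a Stationary Density

Let $\mathfrak l$ be the Lie algebra generated by the matrices $A(\omega)$. It is the image of $\mathfrak g$ under $(B,c)\mapsto B$. We give two criteria and then apply them to Table 1.

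**Lemma A.1.** *Assume (A1) and (A2). Then (A3) holds if both of the following do:*

1. *$I\in\mathfrak l$, or $\mathfrak g$ contains every translation $(0,c)$;*
2. *$\mathfrak l$ contains matrices $x_iy_i^{\mathsf T}$ with $y_i\ne0$ and $x_i\cdot y_i=0$, where the $x_i$ span $\mathbb R^d$.*

*In particular, (A3) holds if $d\ge2$ and $\mathfrak l=\mathfrak{gl}_d$.*

*Proof.* The subspace $U=\{c:(0,c)\in\mathfrak g\}$ is invariant under $\mathfrak l$. Suppose that $(I,c_0)\in\mathfrak g$. Bracketing with this element shows that $c-Bc_0\in U$ for every $(B,c)\in\mathfrak g$. The choice $(-\bar A,0)$ gives $\bar Ac_0\in U$, so $c_0\in U$. The choice $Z_\omega$ then gives $\delta\in U$, and (A2) gives $U=\mathbb R^d$. So $\mathfrak g_0=\mathfrak l$ in both cases of condition 1.

For $B=x_iy_i^{\mathsf T}$ we have $e^{tB^{\mathsf T}}\xi=\xi+t(x_i\cdot\xi)y_i$. Along the normalized flow, $|x_i\cdot\xi|$ tends to zero from every starting point. An invariant probability measure is therefore carried by $x_i^\perp$ for every $i$, which is impossible. ∎

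**Lemma A.2.** *If a matrix Lie algebra $\mathfrak l$ has no nontrivial invariant subspace and contains a rank-one matrix of nonzero trace, then $\mathfrak l=\mathfrak{gl}_d$.*

*Proof.* In a suitable basis, $E=e_1e_1^{\mathsf T}$ lies in $\mathfrak l$. The eigenspaces of $\operatorname{ad}E$ are the off-diagonal first row, the off-diagonal first column and the block-diagonal matrices. So $\mathfrak l$ contains these three components of each of its elements.

Let $U=\{x\in\operatorname{span}(e_2,\dots,e_d):xe_1^{\mathsf T}\in\mathfrak l\}$. The row and column components preserve $\mathbb Re_1\oplus U$. So does a block-diagonal $B\in\mathfrak l$, because $[B,xe_1^{\mathsf T}]=(Bx-B_{11}x)e_1^{\mathsf T}$. Hence $\mathbb Re_1\oplus U=\mathbb R^d$, and every $e_ie_1^{\mathsf T}$ lies in $\mathfrak l$. Transposing the argument gives every $e_1e_i^{\mathsf T}$. These matrices generate $\mathfrak{gl}_d$. ∎

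*Proof (of Corollary 5.1).* The standing bounds hold in each case. Uniqueness of the optimal policy makes Q-learning affine near $\theta^*$, and return times of a finite irreducible chain have exponential tails.

**Stability and noise in (a)–(c).** We have $\bar H(\theta)=D(\mathcal T\theta-\theta)$, where $D$ is a positive diagonal matrix and the Bellman operator $\mathcal T$ is a $\gamma$-contraction in the supremum norm. Choose an even $p$ with $\gamma d^{1/p}<1$. By Hölder's inequality,
$$\sum_iy_i^{p-1}\big(\mathcal T(\theta^*+y)-\theta^*-y\big)_i\le-(1-\gamma d^{1/p})\|y\|_p^p .$$
So (A1) holds with $\Phi(y)=(\sum_iy_i^p/D_{ii})^{2/p}$.

The matrix $\Gamma$ is diagonal with positive entries, which gives (A2). In row (c), this uses that the TD errors at the true values are martingale differences.

**Row (a).** Changing only the reward at coordinate $x$ shows that $(0,e_x)\in\mathfrak g$. Changing only the transition at $x$ shows that $e_x(e_y-e_{y'})^{\mathsf T}\in\mathfrak l$ for some distinct $y,y'\ne x$. Lemma A.1 applies.

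**Row (b).** The matrices are $A_{xy}=e_x(e_x-\gamma e_y)^{\mathsf T}$, for the possible transitions $x\to y$. They have rank one and nonzero trace.

For TD(0), let $U\ne0$ be an invariant subspace. Since $\bar A$ is invertible, some $A_{xy}$ does not vanish on $U$, and so $e_x\in U$. If $x'\to x$ with $x'\ne x$, then $A_{x'x}e_x=-\gamma e_{x'}$ lies in $U$. Irreducibility gives $U=\mathbb R^d$, and Lemmas A.2 and A.1 apply.

For Q-learning, $y$ always belongs to the set $O$ of optimal state–action pairs. By the TD(0) case, $\mathfrak l$ contains every matrix supported on $O\times O$, including the projection $I_O$. For $x\notin O$ we have $[A_{xy},I_O]=-\gamma e_xe_y^{\mathsf T}$. Hence $e_xe_y^{\mathsf T}$ and $e_xe_x^{\mathsf T}$ lie in $\mathfrak l$. Both conditions of Lemma A.1 follow.

**Row (c).** Inserting a self-loop at $x$ into an excursion adds $(1-\gamma)e_xe_x^{\mathsf T}$ to $A$. At the base state, the self-loop is itself an excursion. So $\mathfrak l$ contains all diagonal matrices, and its invariant subspaces are coordinate subspaces. By irreducibility, no nontrivial coordinate subspace is preserved by $\bar A=D(I-\gamma P)$, where $P$ is the transition matrix. Lemmas A.2 and A.1 apply.

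**Row (d).** The matrices $\phi(s)(\phi(s)-\gamma\phi(s'))^{\mathsf T}$ of linear TD(0) and $\phi\phi^{\mathsf T}$ of least squares have rank at most one. One of them has nonzero trace, since $\operatorname{tr}\bar A>0$. Lemmas A.2 and A.1 apply.

**Uniqueness.** It suffices to show that two runs with common samples merge in probability. For affine updates, their difference follows the same algorithm with every $\delta_t=0$. For that algorithm, Lemma 4.1 and homogeneity give $\mathbb E\Phi(f(x))\le(1-c\alpha)\Phi(x)$. For Q-learning, the supremum distance between the runs never increases. It shrinks by the factor $1-\alpha+\alpha\gamma$ each time all coordinates have been updated. ∎

## Appendix B: Proofs of Section 4

In rescaled coordinates, one update is $x\mapsto x+\varepsilon H_t(\theta^*+\varepsilon x)$. It moves $x$ by at most $\Lambda\varepsilon(1+\varepsilon|x|)$, and it differs from the identity by a $\Lambda\alpha$-Lipschitz map. For small $\alpha$, its inverse obeys the same bounds with $2\Lambda$.

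Join $x$ to $f^{\pm1}(x)$ by the polygonal path through the intermediate iterates. Along this path, $1+|\cdot|$ changes by a factor of at most $e^{C\varepsilon T}$. The path has length at most $C\varepsilon Te^{C\varepsilon T}(1+\varepsilon|x|)$. The Jacobian of $f^{\pm1}$ is at most $e^{C\alpha T}$, and
$$f^{\pm1}(x)=x\pm\varepsilon\sum_tH_t(\theta^*+\varepsilon x)+O\big(\varepsilon^3T^2e^{C\varepsilon T}(1+\varepsilon|x|)\big). \tag{14}$$
For fixed $j$ and $C$, the expectation of $T^je^{C\varepsilon T}$ is bounded when $\varepsilon$ is small.

*Proof (of Lemma 4.1).* Let $U=(1+\Phi)^s$ with $s$ real. The function $\Phi$ has a Lipschitz gradient, and $|\nabla^iU|\le C_sU(1+|x|)^{-i}$ for $i=1,2$. Taylor expansion along the path, together with (14), gives
$$\mathbb EU(f^{\pm1}(x))=U(x)\pm\varepsilon\nabla U(x)\cdot\bar H(\theta^*+\varepsilon x)+U(x)\,O_s\Big(\alpha^{3/2}+\frac{\alpha}{(1+|x|)^2}\Big). \tag{15}$$
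By homogeneity and (A1),
$$\varepsilon\nabla\Phi(x)\cdot\bar H(\theta^*+\varepsilon x)\le-\alpha\Phi(x)/\Lambda. \tag{16}$$
Taking $s=1$ and the plus sign proves the lemma. ∎

*Proof (of Lemma 4.2).* We construct a weight that controls the tails, bound the error of the formal series, and then add the two.

*The weight.* Let $W=(1+\Phi)^{-q/2}$. Since $|\nabla\log W|\le C_q/(1+|x|)$, we have $W(f^{-1}(x))\le e^{C_q\varepsilon T}W(x)$. The Jacobian therefore adds at most $(C_0\alpha+C_q\alpha^{3/2})W$ to $LW$, where $C_0$ does not depend on $q$. By (15) and (16), with $s=-q/2$ and the minus sign,
$$\frac{LW}{W}\le1+C_0\alpha-\frac{q\alpha}{2\Lambda}\,\frac{\Phi}{1+\Phi}+C_q\Big(\alpha^{3/2}+\frac{\alpha}{(1+|x|)^2}\Big).$$
Fix $q>d$ with $q/(2\Lambda)\ge C_0+2$. Then, for some fixed ball $\mathcal B_1$ and all small $\alpha$,
$$LW\le(1-\alpha)W+C\alpha\mathbf 1_{\mathcal B_1}. \tag{17}$$

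*The remainder.* Let $u$ be a polynomial times $u_0$. The map $\tilde f^{-1}$ is a product of $T$ affine maps, each smooth in $\varepsilon$ and equal to the identity at $\varepsilon=0$. So the $j$th $\varepsilon$-derivatives of its coefficients and determinant are $O(T^je^{C\varepsilon T})$. Since $u$ is a Schwartz function, the chain rule gives
$$\partial_\varepsilon^j\big[u(\tilde f^{-1}(x))\det D\tilde f^{-1}\big]=O\big(T^je^{C_j\varepsilon T}W(x)\big).$$
Taylor's theorem now shows that, for every $N\ge2$,
$$\tilde Lu=u+\sum_{j=2}^N\varepsilon^jD_ju+O(\varepsilon^{N+1}W). \tag{18}$$

The same estimate holds for $L$. To see this, compare the random terms in $Lu(x)$ and $\tilde Lu(x)$ in three cases.

- If $T\le\varepsilon^{-1/2}$ and $|x|\le\varepsilon^{-1/2}$, the path stays where the updates are affine. The two terms agree.
- If $T\le\varepsilon^{-1/2}$ and $|x|>\varepsilon^{-1/2}$, both terms are $O(e^{-c|x|^2})=O(\varepsilon^{N+1}W)$.
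- If $T>\varepsilon^{-1/2}$, both terms are $O(e^{C\varepsilon T}W)$. The expectation $\mathbb E[e^{C\varepsilon T};\,T>\varepsilon^{-1/2}]$ vanishes faster than every power of $\varepsilon$.

*The density.* Let $p=\sum_{j\le2K}\varepsilon^ju_j$, so that $\int p=1$. By (3) and (18) for $L$,
$$|Lp-p|\le C\alpha^{K+3/2}W.$$
Put $\tilde w=p+\alpha^KW$. Each $u_j/u_0$ is a polynomial. Hence, for a small fixed $\beta>0$, we have $p\ge u_0/2$ on $\{|x|\le\alpha^{-\beta}\}$. Outside that ball, Gaussian decay gives $|p|\le\alpha^KW/2$. So $\tilde w>0$ everywhere, $\tilde w\ge c$ on $\mathcal B_1$, and $\tilde w\le2\alpha^KW$ on $\{|x|>1/\alpha\}$.

By (17), for small $\alpha$,
$$L\tilde w-\tilde w\le-\tfrac12\alpha^{K+1}W+C\alpha^{K+1}\mathbf 1_{\mathcal B_1}.$$
Both inequalities in (5) follow for $\tilde w$. Finally $\int\tilde w=1+O(\alpha^K)$, so $w=\tilde w/\int\tilde w$ satisfies (4) and (5).

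The matrices $\bar A$ and $\Sigma$ and the coefficients of each $D_j$ depend continuously on $\eta$, because of the uniform exponential moment of $T$. All the estimates are therefore uniform over nearby algorithms. ∎
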